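# Certifying Fair Domain Generalization: An Exact Batch-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair domain generalization (FairDG) asks for classifiers that stay accurate and fair in an unseen domain. Lian et al. (2025) control equalized odds through conditional mutual information, but train with a sample dependence penalty on an $r$-dimensional representation. We determine the least batch size at which any such penalty can support a fairness bound. It is $r+2$ for affine heads with two classes and $2r+1$ for affine heads with three or more classes. It remains $2r+1$ for ReLU heads of any fixed depth and any fixed width of at least four. Below the threshold, for every penalty, some highly unfair model scores as well as an exactly invariant one, up to an arbitrarily small error. At the threshold, an explicit penalty bounds the violation in the unseen domain.

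## Introduction

A classifier that is fair on its training domains may be unfair in a new one. A common remedy splits the model into an encoder and a head, and makes the representation $Z$ independent of the group $G$ and the domain $D$ given the class $Y$. Lian et al. (2025) support this design with mutual information (MI) bounds for multi-class, multi-group tasks. The two terms they minimize sum to $I(G,D;Z\mid Y)$, which controls the source equalized odds (EOD) violation of every head by Pinsker's inequality.

MI is hard to compute, so their method substitutes empirical distance correlation (dCor) and trains with batches of 8 to 64 samples. They compare dependence metrics experimentally, but prove no bound in terms of the substitute. The natural improvement is to supply that bound, or to find a metric that admits one.

A continuous penalty fails for an easy reason: the encoder can write the prediction in coordinates of vanishing scale. Whitening or ranks defeat this particular trick. We ask whether some penalty defeats every trick. We make three contributions.

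(1) We show that every binary classifier can be hidden from every penalty on $2r$ samples, using a head with four ReLU units. The construction extends to many classes.

(2) We give a penalty on $2r+1$ samples that bounds the target EOD violation of all piecewise-linear heads.

(3) We obtain the exact thresholds. A third class nearly doubles the required batch for affine heads. More classes, groups, domains or layers do not raise it further.

## Related Works

Pham et al. (2023) and Lian et al. (2025) bound fairness in unseen domains by population quantities. For finite samples, Gitiaux and Rangwala (2021) show that empirical fairness certificates can fail when a representation retains too much information about its input. Gupta et al. (2021) observe that rescaling can expose information that training appeared to remove. Positive results restrict the encoder (Jovanović et al. 2023) or work through the outputs of the head (Shkabrii et al. 2026). These works give no batch-size threshold.

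The closest lower bounds come from testing (Kong and Valiant 2018; Blais et al. 2021). They exclude a large constant advantage. A penalty is averaged over many batches, so any uniformly positive advantage could be useful, and we must exclude all of them. **Appendix D** compares the results.

For two real variables, rank statistics of order four or five characterize independence (Hoeffding 1948; Král' and Pikhurko 2013; Bergsma and Dassios 2014). Our penalty is in this spirit and uses hyperplanes spanned by data, as in Randles (1989).

Our proofs borrow secret sharing (Shamir 1979), consecutive-minor criteria (Fekete and Pólya 1912), Ramsey extraction of alternating configurations (Cordovil and Duchet 2000), and sample compression (Littlestone and Warmuth 1986). Inserting several points into a homogeneous sequence is an idea from distality (Simon 2013).

## Problem Formulation

| Symbol | Description |
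|---|---|
| $\mathcal Y,\mathcal G,\mathcal D_S$ | Finite sets of classes, groups and source domains |
| $L=(Y,G,D)$ | Annotations of the input $X$ |
| $Z=f_E(X)\in\mathbb R^r$ | Representation, with $r\ge2$ |
| $f_C:\mathbb R^r\to\mathcal Y$ | Head |
| $B$ | Batch size |

**Assumption 1.** There are at least two classes and two groups. The law $\pi$ of $L$ is fixed and known, and $\pi_{\min}=\min_{y,g}\pi(y,g)>0$.

**Assumption 2.** The law of $X$ is atomless, and the encoder may be any measurable map.

**Algorithmic Fairness:** Following Lian et al., the violation of $\hat Y=f_C(Z)$ is
$$\Delta=\frac{1}{|\mathcal Y|\binom{|\mathcal G|}{2}}\sum_y\sum_{\{g,g'\}}\delta_{\rm TV}\big(P_{\hat Y|y,g},P_{\hat Y|y,g'}\big),$$
where $\delta_{\rm TV}$ is total variation distance. We write $\Delta_S$ for the pooled source distribution and $\Delta_T$ for the target.

**Heads:** A head or a set has *complexity* $k$ if it is determined by the signs, in $\{-,0,+\}$, of $k$ affine functions. Networks predict the largest logit and break ties by index. Every fixed ReLU architecture has bounded complexity: list the pre-activations and logit differences under all activation patterns.

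**Batch Penalties:** A *penalty* is a bounded measurable function $h$ of $B$ i.i.d. pairs $(Z_i,L_i)$. It may whiten, rank, or fit a critic within the batch. Since it may be biased, we use its *excess*
$$\mathcal E_h=\mathbb E\,h\big((Z_i,L_i)_{i\le B}\big)-\mathbb E\,h\big((Z_i,L_i^\circ)_{i\le B}\big).$$
Here $L_i^\circ$ keeps $Y_i$ and independently redraws $(G_i,D_i)$ from $\pi(\cdot\mid Y_i)$. The second term is the score of an exactly invariant representation with the same law of $(Z,Y)$.

We say that $h$ *certifies* a class $\mathcal H$ of heads if for every $\delta>0$ there is $\eta>0$ such that
$$\Delta_S\ge\delta\ \Longrightarrow\ \mathcal E_h\ge\eta\tag{1}$$
for all source distributions, encoders and heads in $\mathcal H$. Any target bound that tends to zero with the excess, in the absence of shift, requires (1). Let $B^*(\mathcal H)$ be the least batch size of a certifying penalty.

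## Theoretical Bounds

All proofs are in **Appendices A to C**.

**Theorem 1 (lower bound for every penalty).** Let $h$ take values in $[0,1]$, let $\eta>0$, and let $f$ be any classifier with at most $2^q$ output values, $q\ge1$. In each case below, there are an encoder and a head with $f_C\circ f_E=f$ on every input.

- **(a)** If $q\le r$ and $B\le r+2-q$, the head is affine and $\mathcal E_h\le\eta$.
- **(b)** If $2q\le r$ and $B\le 2r+3-3q$, the head has one hidden layer of $4q$ ReLU units and $\mathcal E_h\le\eta$.
- **(c)** If $q=1$ and $B$ is arbitrary, the head has $O(r)$ ReLU units and $\mathcal E_h\le B^2e^{-r^2/B}$.

**Takeaways:** The new model has the same accuracy and violation as $f$ in every domain. In cases (a) and (b), a small excess therefore says nothing about fairness. By (c), the excess can remain exponentially small in $r$ whenever $B=O(r)$.

**Theorem 2 (upper bound for the target violation).** There is an explicit penalty $h$ with $B=2r+1$ whose excess is nonnegative and vanishes exactly when $Z\perp(G,D)\mid Y$. For every encoder and every head of complexity $k$,
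$$\Delta_T\le\underbrace{\frac{K\,(|\mathcal D_S|\,\mathcal E_h)^{\rho}}{\pi_{\min}}}_{\textbf{Term (1)}}+\underbrace{\frac{2}{|\mathcal Y||\mathcal G|}\sum_{y,g}\delta_{\rm TV}\big(P_T^{X|y,g},P_S^{X|y,g}\big)}_{\textbf{Term (2)}},$$
where $K=K(r,k)$ and $\rho=\rho(r)>0$. For affine heads with two classes, a penalty with $B=r+2$ gives a bound of the same form.

**Term (1)** bounds $\Delta_S$ and takes the place of the MI terms. It needs no assumption on margins, weight norms or densities. **Term (2)** is the shift term of Lian et al., with $P_S$ the pooled source law.

**Theorem 3 (exact thresholds).** For every $r\ge2$,
$$B^*(\mathcal H)=\begin{cases}r+2&\text{for affine heads with }|\mathcal Y|=2,\\ 2r+1&\text{for affine heads with }|\mathcal Y|\ge3,\\ 2r+1&\text{for ReLU heads with }|\mathcal Y|\ge2.\end{cases}$$
The last case covers every fixed fully connected architecture with at least one hidden layer and at least four units per hidden layer.

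**Takeaways:** Once the head can combine two hyperplanes, the threshold depends on the representation dimension alone. The size of the head affects only the constant in the bound.

## An Information-Theoretic View

Theorem 1 treats the encoder as a cipher. The head knows a key, while the penalty sees only one batch of ciphertexts. Fix a number $w$ of shares with $wq\le r$, and scales $\tau_1,\dots,\tau_w\in(0,1)$. Put $d_j=r-(w-j+1)q$. Products of vectors are coordinatewise.

**Key:** Independently draw a uniform $\kappa\in\{\pm1\}^q$ and affine maps $A_j:\mathbb R^{d_j}\to\mathbb R^q$ with i.i.d. standard Gaussian coefficients.

**Noise:** For each sample, independently draw:

- $O^0\sim N(0,I_{d_1})$;
- $\xi^1,\dots,\xi^w$ uniform on $[1,2]^q$;
- $s^1,\dots,s^{w-1}$ uniform on $\{\pm1\}^q$;
- a vector $\theta\in[0,1]^w$ with uniform marginals, whose joint law we choose later.

**Encoding:** For a message $c\in\{\pm1\}^q$, define $s^w$ by $s^1\cdots s^w=\kappa c$, and set
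$$O^j=A_j(O^0,\dots,O^{j-1})+\tau_j^{\theta^j}\xi^js^j,\qquad Z=(O^0,\dots,O^w).\tag{2}$$

The residual $u^j=O^j-A_j(O^0,\dots,O^{j-1})$ is affine in $Z$ and has sign vector $s^j$. The head can therefore read every share. An observer without the key must spend the $d_j+1$ samples with the smallest residuals on locating $A_j$, and loses their shares.

Accordingly, let $I_j$ index the $\min(B,d_j+1)$ samples with the largest $\theta^j$. Call a sample *exposed* if it belongs to no $I_j$, and let $p$ be the probability that at least two samples are exposed. Let $Q_{\mathbf c}$ be the law of $(Z_1,\dots,Z_B)$ for messages $\mathbf c=(c_1,\dots,c_B)$ under one common random key.

**Theorem 4 (batch secrecy).** For every $\eta>0$, the scales can be chosen so that
$$\delta_{\rm TV}(Q_{\mathbf c},Q_{\mathbf c'})\le p+\eta\quad\text{for all }\mathbf c,\mathbf c'.$$

The factor of two comes from taking $w=2$ and $\theta^2=1-\theta^1$. The samples nearest one hidden hyperplane are then the farthest from the other. For $q=1$, the two hyperplanes protect $r-1$ and $r$ different samples, and $\kappa$ protects one more.

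## Proposed Method

We now define the penalty of Theorem 2. Write $\bar z=(1,z)\in\mathbb R^{r+1}$. Given *anchors* $W=(W_1,\dots,W_\ell)$ in $\mathbb R^r$, record the signs of all square minors of the matrix $[\bar W_1,\dots,\bar W_\ell,\bar z]$. Points $z$ with the same record form a *cell*. Every minor is affine in $z$, so the number and complexity of the cells are bounded in terms of $r$ and $\ell$. Additional anchors refine the cells.

Center the annotations by
$$\chi_{y,g,d}(L)=\mathbf 1[Y=y]\big(\mathbf 1[G=g,D=d]-\pi(g,d\mid y)\big).$$
In a batch of size $\ell+2$, use $Z_3,\dots,Z_{\ell+2}$ as anchors and set
$$h_\ell=\mathbf 1[Z_1\text{ and }Z_2\text{ share a cell}]\sum_{y,g,d}\chi_{y,g,d}(L_1)\,\chi_{y,g,d}(L_2).\tag{3}$$
We take $\ell=2r-1$ in general and $\ell=r$ for binary affine heads.

The anchors are too few to reconstruct a large head. The proof shows instead that, with probability bounded below, they cut out a cell inside a region where the annotations are already unbalanced.

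## Training & Evaluation

The table applies Theorem 1(b) to the settings of Lian et al., assuming the penalty is evaluated on the current SGD batch.

| Dataset | Classes | Batch size | Hidden units needed | Applies when |
|---|---|---|---|---|
| CelebA | 3 | 32 | 8 | $r\ge18$ |
| AffectNet | 7 | 64 | 12 | $r\ge35$ |
| Jigsaw | 3 | 8 | 8 | $r\ge6$ |

The standard output widths of their encoders are all far larger. Their penalty also reads frozen group and domain embeddings. Theorem 1 extends to this case by appending the embeddings to $L$ and redrawing them with it. The extension requires some function of $X$ to be uniform and independent of the enlarged $L$ and $f(X)$.

The lower bounds concern fixed penalties and unrestricted encoders, and Eq. (2) uses widely separated scales. They do not cover critics with memory across batches, penalties that read the head, or margin constraints. Nor do they show that SGD finds these encoders. Eq. (3) is not differentiable and its constants are very large, so its role is to prove that the lower bound is exact.

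## Conclusion

The MI guarantees behind FairDG can be transferred to a batch penalty on the representation exactly when the batch is large enough. For multi-class affine heads and ReLU heads, the boundary is $2r+1$ samples. With fewer samples, no choice of dependence metric restores the guarantee.

# Supplementary Material

**Overview.** Appendix A states the lemmas, Appendix B proves the theorems, Appendix C proves the lemmas, and Appendix D compares earlier bounds.

## A. Lemmas

**Lemma 1.** Let $V_1,\dots,V_B\in\mathbb R^d$, with any $\min(B,d+1)$ of them affinely independent. Let $\theta_1,\dots,\theta_B\in(0,1)$ be distinct, and let $I$ index the $\min(B,d+1)$ largest. Independently draw an affine function $A$ with standard Gaussian coefficients and $\xi_1,\dots,\xi_B$ uniform on $[1,2]$. For $s\in\{\pm1\}^B$, let $P_s$ be the law of $(A(V_i)+\tau^{\theta_i}\xi_is_i)_{i\le B}$. If $s$ and $s'$ agree outside $I$, then $\delta_{\rm TV}(P_s,P_{s'})\to0$ as $\tau\to0$.

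For the next two lemmas, fix an $n$-dimensional real vector space with a determinant, $n\ge2$. A sequence is *positive* if any $n$ of its terms, taken in order, have positive determinant. A vector $z$ *fits* a gap of a positive sequence if two conditions hold. First, the gap has at least $n-1$ terms on each side. Second, after $z$ is inserted, every window of $n$ consecutive terms containing $z$ has positive determinant.

**Lemma 2.** Inserting a vector into a gap that it fits gives a positive sequence.

**Lemma 3.** Let $n\ge3$, let $S$ be a string of $n-3$ vectors, and suppose that
$$a_{n-1},\dots,a_1,\ x,\ S,\ o,\ x',\ b_1,\dots,b_{n-1},\ e$$
is positive. Consider the subsequence $a_{n-1},\dots,a_1,S,b_1,\dots,b_{n-1}$. At least one of the following holds.

- **(A)** Every $z$ that gives the same signs as $x$ in all determinants with vectors from $\{a_i\}\cup S\cup\{o,e\}$ fits the gap after $a_1$.
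- **(B)** Every $z$ that gives the same signs as $x'$ in all determinants with vectors from $\{b_i\}\cup S\cup\{o,e\}$ fits the gap before $b_1$.

Below, a *simplex* is bounded and relatively open, of any dimension including zero.

**Lemma 4.** There is $N=N(r)$ with the following property. For any simplex $C\subset\mathbb R^r$ and any $z_1,\dots,z_N\in C$, there are distinct indices $i_0,\dots,i_{2r-1}$ such that the cell of $z_{i_0}$, for the anchors $z_{i_1},\dots,z_{i_{2r-1}}$, lies in $C$.

Finally, let $\mu$ be a probability measure on $\mathbb R^r$, and let $\nu$ be a signed measure with $|\nu(A)|\le\mu(A)$ for all Borel $A$. Define
$$J_\ell(\nu)=\mathbb E_{W\sim\mu^\ell}\sum_{\text{cells }\sigma\text{ of }W}\nu(\sigma)^2.$$

**Lemma 5.** Every set $P$ of complexity $k$ satisfies $|\nu(P)|\le K(r,k)\,J_{2r-1}(\nu)^{\rho(r)}$, where $\rho(r)>0$.

**Lemma 6.** Every open or closed halfspace $H$ satisfies $|\nu(H)|\le K(r)\,J_r(\nu)^{1/(2r+2)}$.

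## B. Proofs of Theorems

**Proof of Theorem 1.** The variable $F=(L,f(X))$ takes finitely many values, and each measure $\Pr(X\in\cdot\,,F=a)$ is atomless. Lyapunov's theorem (1940) states that a finite-dimensional atomless vector measure has convex range. Hence every measurable set can be halved simultaneously for all these measures. Repeated halving gives the binary digits of a uniform variable $U(X)$ independent of $F$.

Generate the noise in Eq. (2) from $U(X)$. Assign distinct codes in $\{\pm1\}^q$ to the values of $f$, and use the code of $f(X)$ as the message. Each key now defines a deterministic encoder.

Let $\Phi(\mathbf c,\mathbf l)=\int h((z_i,l_i)_i)\,dQ_{\mathbf c}$. The annotation vectors $\mathbf L$ and $\mathbf L^\circ$ have the same law, so Theorem 4 gives
$$\mathbb E_{\rm key}\,\mathcal E_h=\mathbb E\,\Phi(\mathbf c,\mathbf L)-\mathbb E\,\Phi(\mathbf c,\mathbf L^\circ)\le\mathbb E\Big[\max_{\mathbf c'}\Phi(\mathbf c',\mathbf L)-\min_{\mathbf c'}\Phi(\mathbf c',\mathbf L)\Big]\le p+\eta.$$
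Fix a key with $\mathcal E_h\le p+\eta$.

To decode, it suffices to compute a vector $v$ with sign vector $c$. Give the class with code $c'$ the logit $\langle c',v\rangle$, and give classes without a code the logit $0$. The correct class is then the unique maximizer. We use $\psi(a,b)=|a+b|-|a-b|$, which has the sign of $ab$ and needs four ReLU units.

(a) Take $w=1$ and $v=\kappa u^1$. Since $d_1+1=r-q+1\ge B-1$, we have $p=0$.

(b) Take $w=2$, $\theta^2=1-\theta^1$ and $v=\kappa\,\psi(u^1,u^2)$, coordinatewise. The sets $I_1$ and $I_2$ come from opposite ends of one ordering. Also $(d_1+1)+(d_2+1)=2r+2-3q\ge B-1$. Thus $p=0$.

(c) Take $w=r$ and independent coordinates of $\theta$. Compute $v$ from $\kappa u^1,u^2,\dots,u^r$ by a binary tree of copies of $\psi$. The $I_j$ are independent uniform subsets of size $\min(B,j)$. Two fixed samples both avoid $I_j$ with probability at most $e^{-2j/B}$. Therefore $p\le\binom B2e^{-r(r+1)/B}$, and a sufficiently small $\eta$ gives the claim. ∎

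**Proof of Theorem 2.** Let $\mu$ be the law of $Z$, and put $\nu_{y,g,d}(A)=\mathbb E[\mathbf 1_A(Z)\chi_{y,g,d}(L)]$. Since $\chi_{y,g,d}(L_1^\circ)$ has mean zero given $(Z_1,Y_1)$, the redrawn expectation of Eq. (3) is zero. Conditioning on the anchors gives
$$\mathcal E_{h_\ell}=\sum_{y,g,d}J_\ell(\nu_{y,g,d})\ge0.$$
Conditional independence is equivalent to the vanishing of all $\nu_{y,g,d}$, so it implies zero excess. Conversely, if $\mathcal E_{h_{2r-1}}=0$, Lemma 5 shows that these measures vanish on all boxes, and hence vanish.

Let $\nu_{y,g}=\sum_d\nu_{y,g,d}$. Then $|\nu_{y,g}(A)|\le\mu(A)$ and
$$\nu_{y,g}(A)=\pi(y,g)\big(\Pr(Z\in A\mid y,g)-\Pr(Z\in A\mid y)\big).$$
By Cauchy–Schwarz, $J_\ell(\nu_{y,g})\le|\mathcal D_S|\,\mathcal E_{h_\ell}$. The preimage under $f_C$ of any set of classes has complexity $k$. Lemma 5 therefore gives
$$\delta_{\rm TV}(P_{\hat Y|y,g},P_{\hat Y|y})\le K\big(|\mathcal D_S|\,\mathcal E_{h_{2r-1}}\big)^\rho/\pi_{\min}.$$
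After doubling $K$, the triangle inequality bounds $\Delta_S$ by **Term (1)**. For a binary affine head, the nontrivial preimages are halfspaces, and we use Lemma 6 with $h_r$.

Write $\varepsilon_{y,g}=\delta_{\rm TV}(P_T^{X|y,g},P_S^{X|y,g})$. By the triangle and data-processing inequalities, passing to the target raises each pairwise distance by at most $\varepsilon_{y,g}+\varepsilon_{y,g'}$. Each group lies in $|\mathcal G|-1$ pairs, so averaging gives **Term (2)**. ∎

**Proof of Theorem 3.** Theorem 2 gives the upper bounds. For the lower bounds, rescale $h$ to take values in $[0,1]$. Let $X$ consist of $L$ and an independent uniform variable. Let $f$ be the binary classifier with code $+1$ on a fixed set of $\lfloor|\mathcal G|/2\rfloor$ groups and code $-1$ on the others. More than half of the group pairs are split, so $\Delta_S>1/2$.

For affine heads and $B\le r+1$, Theorem 1(a) contradicts (1). For ReLU heads and $B\le2r$, Theorem 1(b) does the same, since further hidden layers can carry $v$ with two units each.

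For affine heads with $|\mathcal Y|\ge3$ and $B\le 2r$, keep the encoder from Theorem 1(b). Give three classes the logits $0$, $-u^1$ and $-\kappa u^2$, and give the others the logit $-1$. The first class is predicted exactly when $s^1=c=1$. This has conditional probability $1/2$ in the chosen groups and $0$ in the others. Thus $\Delta_S>1/4$, while $\mathcal E_h\le\eta$ for arbitrary $\eta>0$. ∎

**Proof of Theorem 4.** Condition on $\boldsymbol\theta=(\theta_i^j)$, which almost surely has no ties for any fixed $j$. For any sign array $\mathbf s=(s_i^j)$, let $Q^{\boldsymbol\theta,\mathbf s}$ be the law of the batch produced by Eq. (2). Obtain $\tilde{\mathbf s}$ by resetting $s_i^j$ to the all-ones vector whenever $i\in I_j$.

Reset one level $j$ at a time. At step $j$, the earlier blocks $V_i=(O_i^0,\dots,O_i^{j-1})$ have the same law under both arrays, and the later blocks are generated by the same Markov kernel. The total variation cost is thus at most the expected distance between the two conditional laws of block $j$ given $(V_i)_i$. This bound does not depend on the later scales.

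The $V_i$ have a joint density when $d_j>0$, so they almost surely satisfy the hypothesis of Lemma 1. Their law does not depend on $\tau_j$. Apply Lemma 1 to each of the $q$ conditionally independent coordinates. By dominated convergence, the cost tends to zero with $\tau_j$. This remains true after maximizing over the finitely many sign arrays and averaging over $\boldsymbol\theta$. Choosing $\tau_1,\dots,\tau_w$ in that order, we obtain
$$\mathbb E_{\boldsymbol\theta}\max_{\mathbf s}\delta_{\rm TV}\big(Q^{\boldsymbol\theta,\mathbf s},Q^{\boldsymbol\theta,\tilde{\mathbf s}}\big)\le\eta/2.$$

Now fix $\boldsymbol\theta$ with at most one exposed sample. Given $\kappa$, the shares of different samples are independent, and any $w-1$ shares of one sample are jointly uniform. The retained shares of the unexposed samples are therefore uniform, and independent of $\kappa$ and the shares of the exposed sample. The shares of the exposed sample are jointly uniform because $\kappa$ is uniform.

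Hence the law of $\tilde{\mathbf s}$ does not depend on the messages for such $\boldsymbol\theta$. The reset batches for $\mathbf c$ and $\mathbf c'$ are thus within distance $p$, and the triangle inequality completes the proof. ∎

## C. Proofs for the Lemmas

We use the following property of cells.

**(F)** Let $V$ be $\mathbb R^{r+1}$ or the span of some lifted anchors $\bar W_i$. The cell of $z$ determines whether $\bar z\in V$. If $\bar z\in V$, it also determines the sign of any linear functional on $V$ whose kernel is spanned by lifted anchors.

Indeed, membership means that the minors of size $\dim V+1$, formed from $\bar z$ and a basis of anchors, vanish. The functional is a multiple of a minor on $\dim V$ rows that give coordinates on $V$.

**Proof of Lemma 1.** Condition on $(\xi_i)_{i\in I}$, and let $\theta_*=\min_{i\in I}\theta_i$. By affine independence, there is an affine function $A'$ with
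$$A'(V_i)=\tau^{\theta_i}\xi_i(s_i-s_i')\qquad(i\in I),$$
whose coefficients are $O(\tau^{\theta_*})$ uniformly in the $\xi_i$. The output for $s$ at $(A,(\xi_i)_{i\notin I})$ equals the output for $s'$ at
$$\Big(A+A',\ \big(\xi_i-s_i\tau^{-\theta_i}A'(V_i)\big)_{i\notin I}\Big).$$
Since $\theta_*>0$, and $\theta_i<\theta_*$ outside $I$, this is a translation by a vector that tends to zero. The translated variables have a fixed joint density, and translation is continuous in $L^1$. ∎

**Proof of Lemma 2.** For a set $I$ of $n$ positions, write $[I]$ for its ordered determinant. We must show $[I]>0$ when $I$ contains the position $z$ of the inserted vector. The *run* of $I$ is its maximal set of consecutive positions containing $z$. We use downward induction on the length of the run. Length $n$ is the hypothesis.

Otherwise, choose $a\in I$ outside the run. Let $b$ and $d$ be the positions immediately before and after the run. They exist because the run extends at most $n-2$ places on either side of $z$, and neither lies in $I$. Put $R=I\setminus\{a,z\}$. The order is $a<b<z<d$ or $b<z<d<a$. In both cases, the three-term Plücker relation reads
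$$[Raz]\,[Rbd]=[Rab]\,[Rzd]+[Rad]\,[Rbz].$$
Brackets without $z$ are positive. The sets $Rzd$ and $Rbz$ have longer runs, so their brackets are positive too. Thus $[I]=[Raz]>0$. ∎

**Proof of Lemma 3.** Work in the three-dimensional quotient by the span of $S$. Write $\langle u,v,v'\rangle=\det(S,u,v,v')$ and $\tilde u=(-1)^{n-3}u$. The sequence
$$\tilde a_2,\ \tilde a_1,\ \tilde x,\ o,\ x',\ b_1,\ b_2,\ e$$
is positive for this form. Let $\alpha,\beta,\gamma$ be the functionals $\langle\cdot,b_1,b_2\rangle$, $\langle\tilde a_1,\cdot,b_1\rangle$ and $\langle\tilde a_2,\tilde a_1,\cdot\rangle$, each divided by its positive value at $o$.

The values of $(\alpha,\beta,\gamma)$ at $\tilde a_1$, $o$ and $b_1$ are $(+,0,0)$, $(1,1,1)$ and $(0,0,+)$. These three vectors therefore form a basis. Evaluating on them shows that:

- $\langle\tilde a_1,\cdot,o\rangle$ is a positive multiple of $\beta-\gamma$;
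- $\langle o,\cdot,b_1\rangle$ is a positive multiple of $\beta-\alpha$;
- $\lambda:=\langle\cdot,o,e\rangle=t_1\alpha+(t_2-t_1)\beta-t_2\gamma$ for some $t_1,t_2>0$.

Suppose $t_1\ge t_2$, and let $z$ be as in (A). At $\tilde z$, as at $\tilde x$, we have $\beta>\gamma>0$ and $\lambda>0$. Hence $t_1\alpha>t_2\gamma+(t_1-t_2)\beta>0$. Positivity of $\alpha$ and $\beta$ gives
$$\det(z,S,b_1,b_2)>0,\qquad\det(a_1,z,S,b_1)>0.$$
The other windows involve only $z$, $S$ and the $a_i$, and inherit their signs from $x$. So (A) holds.

Suppose $t_1<t_2$, and let $z$ be as in (B). At $z$, as at $x'$, we have $\beta>\alpha>0$ and $\lambda<0$. Hence $t_2\gamma>t_1\alpha+(t_2-t_1)\beta>0$. This gives
$$\det(a_2,a_1,S,z)>0,\qquad\det(a_1,S,z,b_1)>0.$$
The other windows involve only $z$, $S$ and the $b_i$, and inherit their signs from $x'$. So (B) holds. ∎

**Proof of Lemma 4.** By Ramsey's theorem, for large $N$ we can pass to a subsequence of the $\bar z_i$, of any length prescribed in terms of $r$, in which the sign of each ordered minor depends only on its set of rows. Let $V$ be the span of this subsequence and let $n=\dim V$. If $n=1$, all its points coincide, and (F) shows that their cell is a single point. Assume $n\ge2$.

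Some set of $n$ rows has nonzero minors. Up to sign, it defines a determinant on $V$ for which the subsequence is positive. If $n=r+1$, Laplace expansion shows that some set of $n-1$ rows also has nonzero minors. Let $e$ be the coordinate vector of the remaining row, signed so that appending it keeps the sequence positive. Determinants involving $e$ are, up to sign, minors that the cells already record. Thus $e$ costs no anchor.

Take $(r+1)(n+1)$ consecutive blocks, each of length $3n-2$. In each block we choose a point, anchors and a subsequence with a marked gap. The choice ensures that $\bar z$ lies in $V$ and fits the gap for every $z$ in the cell of the chosen point.

- If $n=r+1$, apply Lemma 3. Either alternative uses $(n-1)+(n-3)+1=2r-1$ anchors.
- If $n\le r$, take $2n-1$ terms and choose the middle one. The other $2n-2$ terms span $V$, and serve as both the anchors and the subsequence. Apply (F), then add further anchors to reach $2r-1$.

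Suppose that none of these cells lies in $C$. Each block then supplies a point $z\notin C$ in its cell. This point is in the affine hull of $C$, so some barycentric coordinate of $C$ is nonpositive there. There are at most $r+1$ such coordinates, so the same one, $\varphi$, works for $n+1$ blocks. Regard $\varphi$ as a linear functional on $V$.

Concatenate the subsequences of these blocks, and insert their vectors $\bar z$ one at a time. All relevant windows stay within their own blocks, so the result is positive by Lemma 2. It contains terms $v_0,\dots,v_n$, in order, that alternate between original and inserted vectors. Thus $\varphi(v_i)>0$ for even $i$ and $\varphi(v_i)\le0$ for odd $i$. Cramer's rule gives
$$\sum_{i=0}^n(-1)^i\det(v_0,\dots,v_{i-1},v_{i+1},\dots,v_n)\,\varphi(v_i)=0.$$
Every summand is nonnegative and the first is positive, a contradiction. ∎

**Proof of Lemma 5.** The intersection of a simplex with a set of complexity $k$ is a disjoint union of at most $K_0(r,k)$ simplices. To see this, cut the closed simplex by the $k$ hyperplanes and take the barycentric subdivision. In particular, removing a cell from a simplex leaves a disjoint union of at most $K_1=K_1(r)$ simplices.

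Let $C$ be a simplex with $\mu(C)>0$, and write $\mu_C=\mu(\cdot\mid C)$. Apply Lemma 4 to $N$ independent draws from $\mu_C$. A union bound over the indices shows that, for $W\sim\mu_C^{2r-1}$, the cells contained in $C$ have expected total $\mu_C$-mass at least $N^{-2r}$. The number of cells is bounded, so there is $c_0=c_0(r)\in(0,1)$ with
$$\Pr_{W\sim\mu_C^{2r-1}}\big[\text{some cell }\sigma\subset C\text{ has }\mu(\sigma)\ge c_0\,\mu(C)\big]\ge c_0.\tag{4}$$

Choose $\epsilon=\epsilon(r)\in(0,1)$ with $K_1^\epsilon(1-c_0)^{1-\epsilon}\le1-c_0/2$. Define
$$M=\sup_{C:\ \mu(C)>0}\frac{|\nu(C)|}{\mu(C)^{1-\epsilon}}\le1.$$
Exhausting $\mathbb R^r$ by simplices gives $|\nu(P)|\le K_0M$. It remains to bound $M$, which we may assume is positive.

Choose $C$ with $\mu(C)>0$ and $|\nu(C)|\ge(1-c_0/4)M\mu(C)^{1-\epsilon}$. Since $|\nu(C)|\le\mu(C)$, we have $\mu(C)^\epsilon\ge M/2$. For a cell $\sigma$ as in Eq. (4), decompose $C\setminus\sigma$ into at most $K_1$ simplices. Concavity gives
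$$|\nu(C\setminus\sigma)|\le MK_1^\epsilon\,\mu(C\setminus\sigma)^{1-\epsilon}\le(1-c_0/2)\,M\mu(C)^{1-\epsilon}.$$
Hence $|\nu(\sigma)|\ge c_0M\mu(C)/4$. All anchors fall in $C$ with probability $\mu(C)^{2r-1}$, so
$$J_{2r-1}(\nu)\ge\frac{c_0^3}{16}M^2\mu(C)^{2r+1}\ge\frac{c_0^3}{16}M^2\Big(\frac M2\Big)^{(2r+1)/\epsilon}.$$
This proves the lemma with $1/\rho=2+(2r+1)/\epsilon$. ∎

**Proof of Lemma 6.** We first show that any sample of $N\ge r$ points contains $r$ anchors for which some union of cells agrees with $H$ on the sample.

Let $F_d$ be the affine hull of the sample, of dimension $d$. We construct flats $F_d\supset\dots\supset F_0$, each spanned by sample points. Given $F_j$ with $j\ge1$, consider the affine functions on $F_j$ that are nonnegative at its sample points in $H$ and nonpositive at its other sample points. They form a pointed polyhedral cone, because these points span $F_j$. The cone is nonzero, because the two finite sets are strictly separable. An extreme ray vanishes at $j$ affinely independent sample points. Let $F_{j-1}$ be its zero set.

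On each open side of $F_{j-1}$ in $F_j$, membership in $H$ is constant over the sample. Choose one anchor in $F_0$, and one in $F_j\setminus F_{j-1}$ for each $1\le j\le\min(d,r-1)$. Add further anchors to reach $r$. By (F), the cell of a sample point determines the least $j$ for which it lies in $F_j$, and its side of $F_{j-1}$. This proves the claim.

Now let $\delta=|\nu(H)|>0$, and let $t=t(r)$ bound the number of cells. Call $W$ *good* if some union $U$ of its cells satisfies $\mu(U\triangle H)\le\delta/2$. Apply the claim to $N$ independent draws from $\mu$. A union bound over anchors and unions of cells gives
$$1\le N^r\big(\Pr[W\text{ is good}]+2^te^{-\delta(N-r)/2}\big).$$
Take $N=\lceil K'/\delta^2\rceil$ with $K'=K'(r)$ large. Then $N\ge K'$ and $\delta N\ge\sqrt N$, so the second term contributes at most $1/2$. Thus $\Pr[W\text{ is good}]\ge N^{-r}/2$.

For good $W$, Cauchy–Schwarz gives $\sum_\sigma\nu(\sigma)^2\ge\nu(U)^2/t\ge\delta^2/(4t)$. Therefore $J_r(\nu)\ge\delta^2/(8tN^r)$, which is at least $\delta^{2r+2}$ times a positive constant depending only on $r$. ∎

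## D. Comparisons with the Theoretical Bounds

**Bounds in Kong and Valiant (2018).** Without covariance assumptions, $\Omega(r)$ samples are needed to distinguish noiseless linear labels from pure noise with success probability $2/3$. A barrier of linear order is therefore known, and Theorem 1(a) is an exact, vanishing-advantage counterpart for classification. A single hidden hyperplane cannot give Theorem 1(b), since Lemma 6 detects it with $r+2$ samples.

**Bounds in Blais et al. (2021).** Distribution-free testing with success probability $2/3$ needs $\Omega(r/\log r)$ samples for halfspaces and $\Omega(rk/\log(rk))$ for intersections of $k$ halfspaces. This might suggest that the batch must grow with the head. Theorem 2 shows that a uniformly positive excess needs no such growth.

**Summary:** The earlier bounds give orders of growth for a test that must succeed on one sample set. Theorem 3 gives the exact size below which even the expectation over infinitely many batches certifies nothing. The main new steps are the two oppositely ordered shares, which hide a classifier from $2r$ samples, and Lemmas 3 to 5, which expose every piecewise-linear head with one sample more.
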